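# The Exact Bicriteria Bound for Transportation Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one type of vehicle, selfish routing costs no more than optimally routing twice the traffic, however steep the delay functions are. We ask what replaces this factor 2, the bicriteria bound, when vehicle types congest a road at rates that differ by a factor of at most $k$. The known upper bounds are linear in $k$ and cover polynomial delays. We find the exact factor when the delay on a road depends only on its own traffic and is shared by all its users. For two types and arbitrarily steep delays, the factor is $k+1$ in general and $(1+\sqrt{1+8k})/2$ if an autonomous vehicle never adds more delay than a regular one. For $r$ types ordered in the same way on every road, it grows like $(2k^{r-1})^{1/r}$. For affine delays, the bound $1+k/4$ of Lazar, Coogan and Pedarsani is best possible precisely when $k\le4$. For two ordered types it can be lowered to the root of $p^2(p-1)=25k/64$, and no further. These lower bounds hold on parallel roads, and also for every equilibrium of suitable networks with several origin-destination pairs. Finally, we replace the bound $2+k/4$ for the same authors' class of nonseparable affine costs by the exact value $\sqrt k+1/\sqrt k$.

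## I. INTRODUCTION

A *smart* vehicle, equipped with adaptive cruise control, can follow at a shorter headway than a *regular* one. The delay on a road therefore depends on the composition of its traffic as well as on its volume. A planner can exploit this by sending each type of vehicle where it takes up the least room, but selfish drivers have no reason to do so.

One measure of the resulting loss is the *bicriteria bound*: the factor by which demand must grow before optimal routing costs as much as selfish routing of the original demand. Unlike the price of anarchy, this factor stays finite as delay functions become steeper. For a single vehicle type it is at most 2 [3].

Lazar, Coogan and Pedarsani [1] showed that no constant works under mixed autonomy. They introduced the *degree of asymmetry* $k$, the largest ratio between the effects of the two types on a road, and proved the bound $1+k/4$ for affine costs. Their examples match it only at $k=4$. They single out *one-sided* asymmetry, where smart vehicles are nowhere worse than regular ones, as the realistic case. There their example gives a lower bound of order $k^{1/4}$.

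In this work we determine how far these bounds can be improved. For costs that are separable across roads and experienced equally by all types, we give one formula for the bicriteria and construct networks that match it. It covers any number of types, every polynomial degree, and delays of unrestricted steepness. Its consequences include the following.

- For affine costs with two-sided asymmetry, the bicriteria is $1+k/4$ up to $k=4$ and $\sqrt k$ afterwards. For two types with one-sided asymmetry, it is the root of $p^2(p-1)=25k/64$, which has order $k^{1/3}$.
- For costs of unrestricted steepness, the corresponding values are $k+1$ and $(1+\sqrt{1+8k})/2$. If the types have the same relative effects on all roads, the value is $1+\sqrt k$. All three equal 2 when $k=1$.
- The number of levels of autonomy matters. For $r$ consistently ordered types and unrestricted steepness, the bicriteria has order $k^{1-1/r}$.

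In general networks, selecting the best equilibrium does not lower these values. On parallel roads whose delays are functions of a linear load, however, some equilibrium always meets the factor $1+\sqrt k$. We also find the exact bicriteria for the nonseparable affine costs of [1]. We do not study the price of anarchy.

Section II reviews earlier work, and Section III gives an example and the model. We prove upper bounds in Section IV and matching lower bounds in Section V. Section VI concludes.

## II. PREVIOUS WORKS

Roughgarden and Tardos [3] prove the factor 2 for one vehicle type. Correa, Schulz and Stier-Moses [4] refine it to $1+\beta$, where $\beta$ depends on the class of costs, and obtain $5/4$ for affine costs.

The closest works are [1] and its journal version [2]. For delays of degree $\sigma$ under two capacity models, [2] proves the bound $1+k\xi(\sigma)$, where $\xi(\sigma)=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}$. To our knowledge this is the best previous bicriteria bound, for one-sided as well as two-sided asymmetry.

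Lazar and Pedarsani [5] and Kapoor and Shin [6] bound the price of anarchy with several types. Mehr and Horowitz [7] study networks with the same asymmetry on every road. Perakis [8] treats asymmetric nonseparable costs by comparing a bilinear form with its quadratic form, as we do in Section IV-D.

Our upper bounds follow the road-by-road argument of [4], with a free multiplier as in [9], [10]. Weighting equilibrium constraints separately, and extracting worst-case instances by duality, are ideas from the smoothness and primal-dual literature [10], [11]. Our layered networks resemble the load balancing examples of [12]. Unlike [1], [2], [4], we give each vehicle type its own multiplier, which lets the bound detect an ordering of the types.

## III. MOTIVATION AND MATHEMATICAL FORMULATION

We begin with an example, then describe the game and the classes of cost functions.

### A. Motivation

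Let $x$ and $y$ denote the regular and smart flows on a road.

**Example 1.** One unit of traffic, of which a fraction $\alpha\in(0,1)$ is smart, must cross three parallel roads. Put $h=k(1-\alpha)+\alpha$, fix $0<p<\min\{1+h,\,2k/h\}$, and let $m=\min\{1-\alpha,\,p\alpha/k\}$. The costs are
$$c_0=1,\qquad c_1=\Big(\frac{kx+y}{km}\Big)^{\sigma},\qquad c_2=\Big(\frac{x+y}{1-m}\Big)^{\sigma}.$$
Placing $m$ regular units on road 1 and all other traffic on road 2 is an equilibrium of cost 1.

Now multiply the demand by $p$. Send $(1-\varepsilon)km$ smart units along road 1, up to $(1-\varepsilon)(1-m)$ further units along road 2, and the rest along road 0. As $\sigma\to\infty$ and then $\varepsilon\to0$, the cost tends to $\max\{0,\,p-1-(k-1)m\}$. This is less than 1: use $p<1+h$ if $m=1-\alpha$, and $p<2k/h$ if $m=p\alpha/k$.

**Proposition 1.** With one-sided asymmetry $k$, smart fraction $\alpha\in(0,1)$ and delays of unrestricted degree, the bicriteria is at least $\min\{1+h,\,2k/h\}$.

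For $k=3$ and $\alpha=1/2$ this equals 3, whereas the bound of [2] tends to 4 as the degree grows. We will see that 3 is the correct value.

### B. Congestion Game Overview

Consider a directed network with $n$ roads and $r$ vehicle types. Each of finitely many origin-destination pairs has a demand vector in $\mathbb R^r_{\ge0}$. A routing $z$ splits the demands among paths and induces a flow vector $z_i\in\mathbb R^r_{\ge0}$ on road $i$. We write $|f|$ for the sum of the entries of $f$ and $e_s$ for the $s$th unit vector. When $r=2$, we write $f=(x,y)$.

Except in Section IV-D and Example 4, every vehicle on road $i$ experiences the delay $c_i(z_i)$. The social cost is
$$C(z)=\sum_i c_i(z_i)\,|z_i|.$$
A routing $z^*$ is a Wardrop equilibrium if all vehicles use paths of least delay.

**Definition 1.** A factor $p>0$ *suffices* for a class of costs if $C(z^*)\le C(z)$ for every game with costs in the class, every equilibrium $z^*$, and every routing $z$ of $p$ times each demand. The *bicriteria* of the class is the infimum of the factors that suffice.

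### C. Asymmetry and Steepness

**Definition 2.** A *load function* is a continuous, concave function $L:\mathbb R^r_{\ge0}\to\mathbb R_{\ge0}$ with $L(\lambda f)=\lambda L(f)$ for $\lambda\ge0$ and $L(e_s)>0$ for all $s$.

A load function measures the road space that traffic occupies. It is superadditive, hence nondecreasing, and
$$L(f)\ge\sum_s L(e_s)f_s. \tag{1}$$

**Definition 3.** Let $\mathcal L$ be a finite nonempty family of load functions and let $\sigma\in[1,\infty]$. The class $\mathcal C(\mathcal L,\sigma)$ consists of the continuous costs $c\ge0$ such that

(i) $c(f)\ge c(g)$ whenever $L(f)\ge L(g)$ for all $L\in\mathcal L$, and

(ii) $c(\lambda f)\ge\lambda^\sigma c(f)$ for $0\le\lambda<1$.

We set $\lambda^\infty=0$ for $\lambda<1$, so $\sigma=\infty$ places no restriction on steepness.

Condition (i) holds for $c(f)=\ell(M(f))$ if $\ell$ is nondecreasing and $M$ is a nonnegative combination of members of $\mathcal L$. Condition (ii) then holds if $\ell$ is a polynomial of degree at most $\sigma$ with nonnegative coefficients. Both $\ell$ and $M$ may vary between roads.

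We identify a linear load $f\mapsto\langle w,f\rangle$ with the vector $w$. For a linear family, (i) also holds for any continuously differentiable $c$ whose gradient stays in the cone spanned by $\mathcal L$, by integration from $g$ to $f$.

We use four families, each with a parameter $k\ge1$.

- **Two-sided** ($r\ge2$): all $w\in\{1,k\}^r$. This covers costs for which the marginal effects of any two types differ by a factor of at most $k$.
- **Ordered** ($r\ge2$): all $w=(k,\dots,k,1,\dots,1)$, including $(1,\dots,1)$. The marginal effects must now also be nonincreasing from type 1 to type $r$. For $r=2$ this is one-sided asymmetry, $0\le\partial_yc\le\partial_xc\le k\,\partial_yc$.
- **Uniform:** a single vector $w$ with smallest entry 1 and largest entry $k$.
- **Opportunistic** ($r=2$): the loads $x+y$ and $k(x+y)-(k-1)y^2/(x+y)$. Their convex combinations give capacity model 2 of [2], in which a smart vehicle platoons only behind another smart vehicle, with any headway ratio in $[1,k]$.

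The affine class $\mathcal C_k$ of [1] lies in the two-sided class with $r=2$ and $\sigma=1$.

## IV. BOUNDING THE BICRITERIA

We derive a general bound in Section IV-A and evaluate it in Section IV-B. Sections IV-C and IV-D treat equilibrium selection and nonseparable costs.

### A. Preliminaries

Put $\theta=1+1/\sigma$ and $\xi=\sigma(\sigma+1)^{-\theta}$, with $\theta=\xi=1$ when $\sigma=\infty$. For $v\in[0,1]$, let
$$\beta(v)=\sup_{0\le\lambda<1}\lambda(v-\lambda^\sigma)=\xi v^\theta. \tag{2}$$
For finite $\sigma$, the supremum is attained where $v=(\sigma+1)\lambda^\sigma$.

Let $z^*$ be an equilibrium, put $c_i^*=c_i(z_i^*)$, and let $z$ route $p$ times the demand. Each type uses shortest paths for the delays $c_i^*$, so the variational inequality [13] holds for each type separately. Hence, for every $u\in[0,1]^r$,
$$p\sum_i c_i^*\langle u,z_i^*\rangle\le\sum_i c_i^*\langle u,z_i\rangle. \tag{3}$$
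To bound the right side, define
$$\Gamma_u(f)=\max_{L\in\mathcal L}\ \max_s\ \beta(u_s)\frac{L(f)}{L(e_s)}.$$

**Lemma 1.** For $c\in\mathcal C(\mathcal L,\sigma)$, $u\in[0,1]^r$ and $f,g\in\mathbb R^r_{\ge0}$,
$$c(f)\langle u,g\rangle\le c(g)|g|+c(f)\Gamma_u(f).$$

*Proof.* The claim is immediate if $g=0$ or $c(g)\ge c(f)$. Otherwise, by (i), $f\ne0$ and $\lambda=\min_{L\in\mathcal L}L(g)/L(f)$ lies in $(0,1)$. Conditions (i) and (ii) give $c(g)\ge c(\lambda f)\ge\lambda^\sigma c(f)$, so
$$c(f)\langle u,g\rangle-c(g)|g|\le c(f)\sum_s(u_s-\lambda^\sigma)g_s.$$
Let $L$ attain the minimum that defines $\lambda$. By (2),
$$u_s-\lambda^\sigma\le\frac{\beta(u_s)}{\lambda}\le\frac{\Gamma_u(f)L(e_s)}{\lambda L(f)}=\Gamma_u(f)\frac{L(e_s)}{L(g)}.$$
Multiply by $g_s$, sum over $s$, and apply (1). ∎

Combining (3) with Lemma 1 gives
$$\sum_i c_i^*\big(p\langle u,z_i^*\rangle-\Gamma_u(z_i^*)\big)\le C(z). \tag{4}$$

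**Definition 4.** A pair $(p,u)$ with $u\in[0,1]^r$ is *admissible* if
$$p\langle u,f\rangle\ge|f|+\Gamma_u(f)\quad\text{for all }f\in\mathbb R^r_{\ge0}. \tag{5}$$
Let $B(\mathcal L,\sigma)$ be the least $p$ that occurs in an admissible pair.

The least $p$ exists by compactness, since $u=(1,\dots,1)$ is admissible for large $p$.

**Theorem 1.** The factor $B(\mathcal L,\sigma)$ suffices for $\mathcal C(\mathcal L,\sigma)$.

*Proof.* For an admissible pair, the left side of (4) is at least $\sum_ic_i^*|z_i^*|=C(z^*)$. ∎

Theorem 5 will show that no smaller factor suffices.

### B. Costs Separable Across Roads

We now compute $B=B(\mathcal L,\sigma)$ for the four families.

**Theorem 2.**

(a) For the two-sided family, $B=1+k\xi$ if $k\le(\sigma+1)^\theta$, and $B=k^{1/\theta}$ otherwise. In particular, $B=k+1$ when $\sigma=\infty$.

(b) For the ordered family with $r=2$, $B$ is the root $p>1$ of
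$$p^\theta(p-1)=k\,\xi\,(1+\xi)^\theta. \tag{6}$$
This reads $p^2(p-1)=25k/64$ for $\sigma=1$, and $p(p-1)=2k$ for $\sigma=\infty$.

(c) For the ordered family with $r$ types and $\sigma=\infty$, $B$ is the positive root of
$$p=\sum_{j=0}^{r-2}\Big(\frac kp\Big)^j+2\Big(\frac kp\Big)^{r-1}. \tag{7}$$
For every $\sigma$ we have $(\xi k)^E\le B\le(1+\xi)k^E$, where $E=S_{r-1}/S_r$ and $S_j=1+\theta+\dots+\theta^{j-1}$.

(d) For the uniform family with $\sigma=\infty$, $B=1+\sqrt k$.

(e) For the opportunistic family with $\sigma=\infty$, $B$ is the root $p\ge2$ of
$$(p-2)\big(1+\sqrt{2p+1}\big)^2=8(k-1). \tag{8}$$

*Proof.* We use two observations. First, for a linear family it is enough to check (5) on unit vectors. Admissibility then becomes
$$pu_t\ge1+\kappa_{ts}\,\xi u_s^\theta\quad\text{for all }t,s,\qquad\text{where }\kappa_{ts}=\max_{w\in\mathcal L}\frac{w_t}{w_s}. \tag{9}$$
Second, when $\sigma=\infty$, dividing $u$ by its largest entry preserves (5). In that case we may assume $\max_su_s=1$.

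**(a)** Here $\kappa_{ts}=k$ for $t\ne s$, and $\kappa_{tt}=1$. Let $v=u_t$ be a smallest entry of $u$. Applying (9) with any $s\ne t$ gives $p\ge(1+k\xi v^\theta)/v$. Conversely, this inequality makes $u=(v,\dots,v)$ admissible. Thus
$$B=\min_{0<v\le1}\frac{1+k\xi v^\theta}{v}.$$
Differentiating shows that the minimum is at $v=\min\{1,(\sigma+1)k^{-1/\theta}\}$, which gives the stated values.

**(b)** For the ordered family, $\kappa_{ts}=k$ if $t<s$ and $\kappa_{ts}=1$ otherwise. The root $p$ of (6) is at least $1+\xi$. Hence $u=(1,(1+\xi)/p)$ lies in $[0,1]^2$ and satisfies (9).

Conversely, an admissible pair has $pu_2\ge1+\xi u_1^\theta$ and $pu_1\ge1+k\xi u_2^\theta$. Eliminating $u_2$ gives
$$p\ge\frac1{u_1}+\frac{k\xi}{p^\theta}\cdot\frac{(1+\xi u_1^\theta)^\theta}{u_1}. \tag{10}$$
The derivative of the last fraction with respect to $u_1$ has the sign of $(\theta^2-1)\xi u_1^\theta-1$. This is negative for $\sigma=\infty$. It is also negative for finite $\sigma\ge1$, because
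$$(\theta^2-1)\xi=\frac{2\sigma+1}{\sigma+1}\cdot\frac1{\sigma(\sigma+1)^{1/\sigma}}<\frac{2}{\sigma2^{1/\sigma}}\le1.$$
So (10) remains true with $u_1$ replaced by 1, and $p$ is at least the root of (6).

**(c)** The right side of (7) decreases in $p$ and is at least 2 at $p=2$. The root is therefore unique and at least 2. For this root, set
$$u_r=2/p,\qquad u_t=(1+ku_{t+1})/p\quad(t<r).$$
Equation (7) says that $u_1=1$. The sequence $u_r,\dots,u_1$ is an orbit of an increasing map, so it is monotone. It starts at $2/p\le1$ and ends at 1, so it is nondecreasing. Now (9) holds for $s\le t$ because $pu_t\ge2$, and for $s>t$ because $u_s\le u_{t+1}$.

Conversely, an admissible pair with $\max_su_s=1$ has $pu_r\ge2$ and $pu_t\ge1+ku_{t+1}$. Iterating shows that $pu_1$, and hence $p$, is at least the right side of (7).

For general $\sigma$, (9) gives $u_r\ge1/p$ and $u_t\ge\xi ku_{t+1}^\theta/p$. Therefore $1\ge u_1\ge(\xi k)^{S_{r-1}}/p^{S_r}$, which is the lower estimate. For the upper estimate, put $\rho=k^E$, $u_r=1/\rho$ and $u_t=ku_{t+1}^\theta/\rho$. As before, $u_r\le\dots\le u_1=1$. Both 1 and $\kappa_{ts}u_s^\theta$ are then at most $\rho u_t$, so (9) holds with $p=(1+\xi)\rho$.

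**(d)** Take $u_t=\min\{1,w_t/\sqrt k\}$, so that $\kappa_{ts}u_s\le w_t/\sqrt k$. Admissibility of $p=1+\sqrt k$ follows from
$$(1+\sqrt k)\min\{1,a/\sqrt k\}\ge1+a/\sqrt k\qquad(1\le a\le k). \tag{11}$$
Conversely, choose $s$ and $t$ with $w_s=1$ and $w_t=k$. Then (9) gives $(p-1)u_s\ge1$ and $p-1\ge ku_s$, so $(p-1)^2\ge k$.

**(e)** Let $H(\alpha)=k-(k-1)\alpha^2$. Since $H\le k$, condition (5) at $f=(1-\alpha,\alpha)$ reads
$$p\big(u_1(1-\alpha)+u_2\alpha\big)\ge1+\max\{u_1,\,u_2,\,u_2H(\alpha)\}. \tag{12}$$
Let $p_0$ solve (8), and put $q=\sqrt{2p_0+1}$ and $\alpha_0=(q-1)/(q+1)$. Comparing coefficients of $\alpha$ verifies the identity
$$p_0\big(p_0(1-\alpha)+2\alpha-1\big)-2H(\alpha)=2(k-1)(\alpha-\alpha_0)^2. \tag{13}$$
Together with $p_0\ge2$, this shows that $p_0$ and $u=(1,2/p_0)$ satisfy (12).

Suppose that some $p<p_0$ is admissible, with $\max\{u_1,u_2\}=1$. Taking $\alpha=1$ in (12) gives $u_2\ge2/p$. Taking $\alpha=\alpha_0$ in (13) gives
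$$\frac2{p_0}\big(H(\alpha_0)-p_0\alpha_0\big)=p_0(1-\alpha_0)-1=q-2>0.$$
Finally, (12) at $\alpha_0$ gives
$$p(1-\alpha_0)-1\ge u_2\big(H(\alpha_0)-p\alpha_0\big)\ge p_0(1-\alpha_0)-1,$$
which contradicts $p<p_0$. ∎

Inequality (4) also shows that Example 1 is extremal at each level of autonomy.

**Proposition 2.** Consider two ordered types with $\sigma=\infty$, and suppose that every origin-destination pair has smart fraction $\alpha$. Then the factor $\min\{1+h,\,2k/h\}$ suffices, where $h=k(1-\alpha)+\alpha$.

*Proof.* Both types of a pair have the same equilibrium delay. The total delays of regular and smart traffic are therefore $(1-\alpha)C(z^*)$ and $\alpha C(z^*)$. For $u=(1,1)$ we have $\Gamma_u=kx+y$, and (4) becomes $(p-h)C(z^*)\le C(z)$. For $u=(1,1/k)$ we have $\Gamma_u=x+y$, and (4) becomes $(ph/k-1)C(z^*)\le C(z)$. ∎

### C. The Best Equilibrium on Parallel Roads

On parallel roads, a suitable equilibrium meets the bound of the uniform family even when the asymmetry is two-sided.

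**Theorem 3.** Consider any number of types traveling between one origin and one destination on parallel roads with costs $\ell_i(\langle w_i,f\rangle)$. Suppose that $w_i\in[1,k]^r$ and that each $\ell_i\ge0$ is continuous and nondecreasing. Then some equilibrium $z^*$ satisfies $C(z^*)\le C(z)$ for every routing $z$ of $1+\sqrt k$ times the demand.

*Proof.* Discard types without demand, and let $d$ be the demand vector. We may assume that each $\ell_i$ is strictly increasing and unbounded. The general case follows by replacing $\ell_i(a)$ with $\ell_i(a)+\varepsilon a$ and taking a convergent subsequence of equilibria as $\varepsilon\to0$.

Let $K_i(\tau)$ be the load at which $\ell_i$ equals $\tau$, with $K_i(\tau)=0$ if $\ell_i(0)\ge\tau$. Let $\phi(\tau)$ be the largest multiple of $d$ that can be routed with loads at most $K_i(\tau)$. Linear programming duality gives
$$\phi(\tau)=\min_{\pi\ge0,\ \langle\pi,d\rangle=1}\ \sum_i\nu_iK_i(\tau),\qquad \nu_i=\max_t\frac{\pi_t}{w_{it}}>0.$$
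The function $\phi$ is continuous and unbounded, and $\phi(0)=0$. Choose $\tau$ with $\phi(\tau)=1$, a corresponding routing $z^*$, and a minimizer $\pi$. Then
$$1=\sum_i\langle\pi,z_i^*\rangle\le\sum_i\nu_i\langle w_i,z_i^*\rangle\le\sum_i\nu_iK_i(\tau)=1,$$
so both inequalities are equalities. By the second, every road has load $K_i(\tau)$, and $z^*$ is an equilibrium. By the first, $\pi_t=\nu_iw_{it}$ whenever type $t$ uses road $i$.

Every type $t$ uses some road $i$, so $\pi_s/\pi_t\le w_{is}/w_{it}\le k$ for all $s$. Rescale $\pi$ and $\nu$ together so that $\pi\in[1,k]^r$, and set $u_t=\min\{1,\pi_t/\sqrt k\}$. On road $i$, apply Lemma 1 with $\mathcal L=\{w_i\}$ and $\sigma=\infty$. For this family,
$$\Gamma_u(z_i^*)\le\nu_i\langle w_i,z_i^*\rangle/\sqrt k=\langle\pi,z_i^*\rangle/\sqrt k.$$
By (11), the left side of (4) with $p=1+\sqrt k$ is then at least $C(z^*)$. ∎

### D. Nonseparable Costs

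We turn to the setting of [1, Theorem 3]. There are two types, a routing is a vector $z\in\mathbb R^{2n}_{\ge0}$, and the delays are $c(z)=Az+b$, with one entry per road and type. The entries of $A$ and $b$ are nonnegative, and $C(z)=\langle c(z),z\rangle$.

We assume that $A=Q+P$. The matrix $P$ is positive definite but need not be symmetric. The matrix $Q$ is block diagonal, and both rows of its $i$th block $Q_i$ equal a positive vector $w_i$ whose entries differ by a factor of at most $k$. The bound in [1] is $2+k/4$.

**Theorem 4.** For these costs, the factor $p=\sqrt k+1/\sqrt k$ suffices.

*Proof.* For nonzero $f,g\in\mathbb R^2_{\ge0}$, put $a=\langle w_i,f\rangle/|f|$ and $a'=\langle w_i,g\rangle/|g|$. Their ratio lies in $[1/k,k]$, so $a+a'\le p\sqrt{aa'}$. Hence
$$g^T(Q_i+Q_i^T)f=|f||g|(a+a')\le\frac p2\big(f^TQ_if+g^TQ_ig\big).$$
The same inequality holds for $P$, because $(g-f)^TP(g-f)\ge0$ and $p\ge2$. Since $A$ has nonnegative entries, summing these inequalities gives
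$$z^TAz^*\le z^T(A+A^T)z^*\le\frac p2\big(z^TAz+z^{*T}Az^*\big).$$
The variational inequality, together with $b\ge0$ and $p\ge2$, now yields
$$pC(z^*)\le\langle Az^*+b,z\rangle\le\frac p2\big(C(z)+C(z^*)\big).$$
Thus $C(z^*)\le C(z)$. ∎

This factor is strictly smaller than $2+k/4$ for every $k\ge1$.

## V. TIGHTNESS OF THE BOUNDS

Section V-A shows that Theorem 1 is exact for every family and every degree. Section V-B gives explicit networks, including those that match Theorems 3 and 4.

### A. A General Construction

**Theorem 5.** Let $0<p<B(\mathcal L,\sigma)$.

(a) There is a network of parallel roads with one origin-destination pair in which some equilibrium costs more than a routing of $p$ times the demand.

(b) There is an acyclic network with several pairs in which every equilibrium costs more than a routing of $p$ times the demand.

In both networks, each cost is either constant or of the form $(L(f)/K)^\sigma$ with $L\in\mathcal L$ and $K>0$. When $\sigma=\infty$, a large finite exponent is used instead. Consequently, the bicriteria of $\mathcal C(\mathcal L,\sigma)$ is exactly $B(\mathcal L,\sigma)$.

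*Proof.* For each $u\in[0,1]^r$, condition (5) fails for some flow with $|f|=1$, some load and some type. The same triple witnesses failure in a neighborhood of $u$. By compactness, there are finitely many triples $(f_j,L_j,s_j)$ such that the functions
$$F_j(u)=1+\beta(u_{s_j})\frac{L_j(f_j)}{L_j(e_{s_j})}-p\langle u,f_j\rangle$$
satisfy $\min_u\max_jF_j(u)>0$. As $\sigma\to\infty$, $\beta(v)$ tends to $v$ uniformly on $[0,1]$. If $\sigma=\infty$, this strict inequality therefore persists for a large finite exponent. From now on, assume that $\sigma$ is finite.

The $F_j$ are continuous and convex. Minimum and maximum over compact convex sets may be exchanged for a continuous convex-concave function [14]. So there are weights $m_j\ge0$ with sum 1 such that $\sum_jm_jF_j(u)>0$ for all $u$. Discard the triples of weight zero, and put
$$d=\sum_jm_jf_j,\qquad y_j=\frac{L_j(m_jf_j)}{L_j(e_{s_j})},\qquad Y_s=\sum_{j:\,s_j=s}y_j.$$
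The inequality $\sum_jm_jF_j(u)>0$ becomes
$$\sum_s\big(p\,d_su_s-Y_s\beta(u_s)\big)<1\quad\text{for all }u\in[0,1]^r. \tag{14}$$

**(a)** Take demand $d$, a road 0 of constant cost 1, and for each $j$ a parallel road with cost
$$c_j(f)=\big(L_j(f)/L_j(m_jf_j)\big)^\sigma.$$
Placing $m_jf_j$ on road $j$ makes every delay equal to 1. This is an equilibrium of cost 1.

To route $pd$, define
$$\lambda_s=\min\big\{p\,d_s/Y_s,\ (\sigma+1)^{-1/\sigma}\big\},\qquad u_s=(\sigma+1)\lambda_s^\sigma\in[0,1],$$
where the first term of the minimum is omitted if $Y_s=0$. Send $\lambda_sy_j$ units of type $s$ along each road $j$ with $s_j=s$. The delay on that road is $\lambda_s^\sigma$. Send the remaining $R_s=p\,d_s-\lambda_sY_s\ge0$ units along road 0.

If $R_s>0$ then $u_s=1$, so $R_s=u_sR_s$ in all cases. Moreover, $\lambda_s$ attains the supremum in (2) for $v=u_s$. The total delay of type $s$ is therefore
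$$Y_s\lambda_s^{\sigma+1}+u_sR_s=p\,d_su_s-Y_s\beta(u_s).$$
By (14), this routing has cost $\gamma<1$.

**(b)** Take $N$ layers, each with its own vertex-disjoint copy of every road $j\ne0$. For each road $(l,j)$ in layer $l$, create an origin-destination pair with demand $m_jf_j$. This pair may use its own road $(l,j)$, a private road of constant cost 1, or, if $l<N$, any road in layer $l+1$. To realize these choices, join its origin to the tails of these roads, and their heads to its destination, by links of cost zero. No other paths arise.

We claim that in any equilibrium, every pair has delay at least 1. The claim for a pair implies that its own road has delay at least 1, since that road is available to it. We argue by downward induction on $l$. If a pair uses its constant road or a road in the next layer, its delay is at least 1. Otherwise its own road carries at least $m_jf_j$, and its delay is again at least 1. This proves the claim, so every equilibrium costs at least $N$.

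Now multiply all demands by $p$. The pairs in each layer have total demand $pd$. For $l<N$, route this demand as in (a), using the roads of layer $l+1$ and the constant roads. Send the demand of layer $N$ along its constant roads. The total cost is $(N-1)\gamma+p$, which is less than $N$ for large $N$. ∎

### B. Examples

**Example 2 (one-sided affine costs).** Let $p$ solve $p^2(p-1)=25k/64$, and put $Y=8(p-1)/5=5k/(8p^2)$. Route one regular unit and $Y$ smart units over parallel roads with
$$c_0=1,\qquad c_1=\frac{kx+y}{k},\qquad c_2=\frac{x+y}{Y}.$$
Regular traffic on road 1 and smart traffic on road 2 form an equilibrium of cost $1+Y$.

With $p$ times the demand, send all smart traffic along road 1, $Y/2$ regular units along road 2, and the other $p-Y/2>0$ regular units along road 0. The cost is
$$\frac{p^2Y^2}{k}+\frac Y4+p-\frac Y2=p+\frac{3Y}8=1+Y.$$
Scaling this routing down makes it strictly cheaper. Three roads thus attain Theorem 2(b) for $\sigma=1$ and every $k$.

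**Example 3 (Theorem 3 is tight).** We rescale the one-sided example of [2] and let its exponent grow. Route one regular unit and $\sqrt k$ smart units over parallel roads with
$$c_0=1,\qquad c_1=\Big(\frac{kx+y}{k+\sqrt k}\Big)^\sigma.$$
Every equilibrium has delay 1 and cost $1+\sqrt k$. For $p<1+\sqrt k$ times the demand, send regular traffic along road 0 and smart traffic along road 1. As $\sigma\to\infty$, the cost tends to $p<1+\sqrt k$.

**Example 4 (Theorem 4 is tight).** Fix $0<p<\sqrt k+1/\sqrt k$, and choose $\varepsilon>0$ so that
$$\gamma=\frac{p^2(1+\varepsilon)^3(k+\varepsilon)}{(k+1)^2}<1.$$
There are $N$ roads and $N$ pairs. Pair $j$ has $m_j$ units of traffic, which is regular for odd $j$ and smart for even $j$. It may use road $j$ or, if $j<N$, road $j+1$. We take $b=0$ and a block diagonal $A$, whose $j$th block is
$$a_j\begin{bmatrix}k+\varepsilon&0\\k+1&1+\varepsilon\end{bmatrix}\ \ (j\text{ odd}),\qquad a_j\begin{bmatrix}k+\varepsilon&k+1\\0&1+\varepsilon\end{bmatrix}\ \ (j\text{ even}).$$
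Let $Q_0$ have both rows equal to $(k,1)$. Each block is $a_j(Q_0+\varepsilon I)$ plus a skew-symmetric matrix, so it has the form required in Section IV-D.

Put $D_j=k+\varepsilon$ for odd $j$ and $D_j=1+\varepsilon$ for even $j$, and set
$$m_1=1,\qquad m_{j+1}=\frac{(k+1)m_j}{(1+\varepsilon)D_{j+1}},\qquad a_j=\frac1{D_jm_j^2}.$$
On road $j$, pair $j$ never has delay above $a_jD_jm_j=1/m_j$. If all of pair $j+1$ uses road $j+1$, then pair $j$ faces delay at least $(k+1)a_{j+1}m_{j+1}=(1+\varepsilon)/m_j$ there. By downward induction, the unique equilibrium places each pair $j$ on road $j$, at total cost $N$.

With $p$ times the demand, move each pair $j<N$ to road $j+1$. Its own flow contributes $a_{j+1}D_jp^2m_j^2=\gamma$ to the cost. Pair $N$ stays on road $N$, where it pays $p^2$ and adds $(1+\varepsilon)p^2$ to the cost of pair $N-1$. The total is $(N-1)\gamma+(2+\varepsilon)p^2$, which is less than $N$ for large $N$.

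Finally, connect the pairs to their roads as in Theorem 5(b), giving each connecting link the block $\delta(Q_0+I)$. The whole network then satisfies the assumptions of Theorem 4, and the strict inequalities above persist for small $\delta>0$.

### C. Discussion

The table compares the bound of [1], [2] with the exact one-sided value from (6). For $\sigma=\infty$ we list the limit of the earlier bound.

| Degree | $1+k\xi$, $k=2.5$ | Exact, $k=2.5$ | $1+k\xi$, $k=4$ | Exact, $k=4$ | Exact order in $k$ |
|---|---|---|---|---|---|
| $\sigma=1$ | 1.625 | 1.459 | 2 | 1.606 | $k^{1/3}$ |
| $\sigma=4$ | 2.337 | 1.976 | 3.140 | 2.295 | $k^{4/9}$ |
| $\sigma=\infty$ | 3.5 | 2.791 | 5 | 3.372 | $k^{1/2}$ |

By Theorem 2(a), the bound $1+k\xi$ cannot be improved for two-sided asymmetry when $k\le(\sigma+1)^\theta$. For two types with one-sided asymmetry, it can be improved for every $k>1$: the root of (6) then exceeds $1+\xi$, which forces $p-1<k\xi$.

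This gain shrinks as levels of autonomy are added. For fixed $r$ and $k\to\infty$, the last term of (7) dominates, so $B\sim(2k^{r-1})^{1/r}$. For affine costs, Theorem 2(c) gives the exponents $1/3$, $3/7$ and $7/15$ for two, three and four levels. These approach the two-sided exponent $1/2$.

In the nonseparable class, one-sidedness brings no gain, since every block of $Q$ in Example 4 is a multiple of $Q_0$. That example uses the freedom, present in this class, to give the two types different delays on the same road.

## VI. CONCLUSIONS

We have determined the bicriteria for mixed-autonomy networks whose delays are separable across roads and shared by all types, in terms of the load functions and the steepness of the costs. The factor 2 of single-type routing extends to every bounded degree of asymmetry. Its growth in $k$ depends on whether the types are consistently ordered and, if so, on their number. We have also found the exact value for the nonseparable affine class of [1].

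Our general lower bound for the best equilibrium uses many origin-destination pairs, while Theorem 3 covers parallel roads. We leave open the bicriteria of the best equilibrium in a general network with a single pair.
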